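\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\fid}{\bra{\psi}\rho\ket{\psi}}

\title{Two Bases, Two Moments:\\
\Large A short proof of robust certification of\\
nearly all pure states with few-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{state certification}, one must decide whether a lab state is close to a known target. Coladangelo, Li, Slote, and Wu showed that all but an $O(2^{-n})$ Haar fraction of pure $n$-qubit targets can be certified with constant robustness, given the target's amplitudes in the standard and Hadamard bases. Their test measures all but $m=O(\log n)$ qubits in one of these two bases and then makes one joint measurement on the rest.

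We give a short proof of their theorem, with an explicit error term: for all but a $2^{-n}$ fraction of pure targets, the test rejects every lab state with probability at least $\frac12-5\sqrt{n/2^m}$ times its infidelity. A change of sign turns soundness into a \emph{lower} tail bound for a sum of independent positive semidefinite matrices. Such a bound needs only two moments, and we compute both exactly. Beyond elementary linear algebra and probability, the proof uses only the Golden--Thompson inequality.
\end{abstract}

\tableofcontents

\section{Introduction}
A \emph{state certification} test is given a classical description of an $n$-qubit target $\ket\psi$ and copies of a possibly mixed lab state $\rho$. It should accept when the fidelity $\fid$ is high and reject when it is low. Huang, Preskill, and Soleimanifar~\cite{HPS} discovered that single-qubit measurements can do this for almost all targets. Gupta, He, and O'Donnell~\cite{GHO} then handled every pure target by choosing the measurements adaptively.

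\paragraph{Robust certification.}
Call a one-copy test \emph{$c$-robust} if it rejects every $\rho$ with probability at least $c\,(1-\fid)$. In the two works above, $c$ decays with $n$. Coladangelo, Li, Slote, and Wu~\cite{CLSW} (CLSW for short) reached $c=\frac12-o(1)$ for almost all targets, using two product bases and one measurement on $O(\log n)$ qubits. Their test takes a few lines to describe, but its analysis takes several pages of random matrix estimates. This raises the question:
\begin{center}
\emph{Is there a short reason why two bases are enough?}
\end{center}

\subsection{Main results}
We give such a reason by reproving the main theorem of CLSW~\cite[Theorem~1]{CLSW}, for the same test and in the same access model. Throughout, $\log$ has base $2$ and fractions of states refer to Haar measure. The test, recalled in Section~\ref{sec:intro-test}, has one parameter: the number $m$ of qubits that it measures jointly.

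\begin{theorem}[Robustness of the two-basis test]
\label{thm:main}
Let $1\le m<n$ and $\eta=5\sqrt{n/2^m}$. For all but a $2^{-n}$ fraction of pure $n$-qubit targets $\ket\psi$, the following holds simultaneously for all mixed states $\rho$. On one copy of $\rho$, the two-basis test
\begin{itemize}
\item (Completeness) accepts with probability at least $\fid$;
\item (Soundness) rejects with probability at least $(\frac12-\eta)(1-\fid)$.
\end{itemize}
The test makes $n-m$ single-qubit measurements, all in the $Z$ basis or all in the $X$ basis, and one $m$-qubit measurement. It uses $2^m$ queries to the oracle of Definition~\ref{def:oracle} and $\mathrm{poly}(n,2^m)$ time.
\end{theorem}

To recover the statement of CLSW, fix any $\gamma>0$ and take $m=\lceil(1+\gamma)\log n\rceil$. The test then runs in polynomial time and $\eta\le5n^{-\gamma/2}=o(1)$. In particular, acceptance probability $1-\epsilon$ forces fidelity at least $1-(2+o(1))\epsilon$. The same robustness holds whenever $m-\log n\to\infty$.

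Their uncertainty principle~\cite[Theorem~3]{CLSW} and a copy complexity independent of $n$ are quick consequences (Corollaries~\ref{cor:uncertainty} and~\ref{cor:copies}). Their second main theorem~\cite[Theorem~2]{CLSW} follows, as in their paper, by using the test of~\cite{GHO} as a subroutine.

\begin{theorem}[Single-qubit measurements only]
\label{thm:single}
In the model of Definition~\ref{def:oracle}, there is an efficient one-copy test using only adaptive single-qubit measurements with the following guarantee. For all but a $2^{-n}$ fraction of pure targets $\ket\psi$ and for all $\rho$, it accepts with probability at least $\fid$ and rejects with probability at least $\frac{1-\fid}{(2+o(1))\log n}$.
\end{theorem}

\subsection{The state certification test}
\label{sec:intro-test}
The \emph{two-basis test} of CLSW proceeds as follows.
\begin{enumerate}
\item Toss a fair coin to choose the standard or the Hadamard basis, and measure the first $n-m$ qubits of $\rho$ in that basis. Let $\ket b$ be the basis vector observed.
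\item Compute the unit vector $\ket{\psi_b}\propto(\bra b\otimes I)\ket\psi$. Reject if the right side is zero.
\item Measure the last $m$ qubits with $\{\proj{\psi_b},\,I-\proj{\psi_b}\}$, and accept exactly on the first outcome.
\end{enumerate}

\subsection{Proof ideas}
Put $N=2^{n-m}$ and $d=2^m$. Each basis splits the target into $N$ orthogonal branches, one per outcome, and the corresponding half of the test projects onto their span. A state that passes both halves with high probability lies near both spans, so it gives an approximate linear dependence among the $2N$ branches. One exact dependence is always present, because both families of branches sum to $\ket\psi$. We must show that there is no other, even approximately.

\paragraph{From an upper bound to a lower bound.}
Soundness asks for an upper bound on the second \emph{largest} eigenvalue of the Gram matrix of the normalized branches. Negating the branches of one basis reflects the spectrum of this matrix about $1$. So it is equivalent to bound the second \emph{smallest} eigenvalue from below.

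\paragraph{Why the lower bound is easy.}
Represent the target by a Gaussian vector, and slice it according to the value of the \emph{last} $m$ qubits. Neither basis measurement mixes these slices. The Gram matrix of the unnormalized branches is therefore a sum of $d$ independent copies of a positive semidefinite (PSD) matrix $W$. An exponential upper tail for this sum would require control of large values of $W$. The lower tail requires only $\E W$ and $\E W^2$, since a large PSD summand can only help. These moments are $M$ and $M^2+2M$, for a matrix $M$ with eigenvalues $0,1,\dots,1,2$. The single zero is the dependence that we already know.

For comparison, CLSW attack the upper bound directly. They Fourier-expand the Hadamard acceptance probability into three terms, two of which lead to a matrix with dependent entries. They decouple that matrix by a theorem of de la Pe\~na and Montgomery-Smith~\cite{dlPMS} and apply a tail bound for matrix Gaussian series. The two variance parameters in that bound are themselves random and need further concentration arguments, one of them through circulant matrices. The proof below needs no Fourier expansion, no decoupling, and no random variance parameter.

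\subsection{Discussion}
The constant $\frac12$ is best possible for this test, as the example accompanying the uncertainty principle in~\cite{CLSW} shows: a state orthogonal to $\ket\psi$ in the span of the standard branches always passes the standard half.

Our analysis uses only that the two bases are mutually unbiased, so completeness and soundness hold for any fixed such pair on the first $n-m$ qubits. On the other hand, Theorem~\ref{thm:main} gives nontrivial soundness only when $2^m>100n$. It says nothing about tests that leave out a single qubit.

\subsection{Access model}
\label{sec:access}
\begin{definition}[\cite{CLSW}]
\label{def:oracle}
A query to the target specifies $x\in\{0,1\}^n$ and one of the two bases. The answer is $\braket{x|\psi}$ for the standard basis and $\bra xH^{\otimes n}\ket\psi$ for the Hadamard basis.
\end{definition}

Suppose Step~1 returns the string $z\in\{0,1\}^{n-m}$. Query the $2^m$ strings with prefix $z$ in the chosen basis. The answers are the coordinates of $(\bra b\otimes I)\ket\psi$ in the standard case, and of $H^{\otimes m}(\bra b\otimes I)\ket\psi$ in the Hadamard case. Either way, $\ket{\psi_b}$ is obtained in $\mathrm{poly}(n,2^m)$ time. Step~3 is then an explicitly known $m$-qubit measurement, which takes $\mathrm{poly}(2^m)$ gates. This proves the resource bounds in Theorem~\ref{thm:main}.

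\subsection{Additional related work}
The closest work is~\cite{CLSW}. The test, the Gaussian model for the target, the reduction to states orthogonal to the target, and the composition in Section~\ref{sec:single} all appear there. Analyzing a test through the second eigenvalue of its acceptance operator is standard; see~\cite{PLM}. Mutually unbiased bases were used for verification earlier, in~\cite{LHZ,LZ}.

Constant robustness for typical targets is now also known with single-qubit measurements alone. Coladangelo, Li, and Slote~\cite{CLS} prove it for two bases and one randomly placed leftover qubit, with an unspecified constant and a much longer argument. Du et al.~\cite{Du} prove it for random Pauli bases; they too use Wick's formula and matrix concentration. Cao and Bai~\cite{CB} determine the optimal copy complexity under general product measurements. These results concern other tests, and we know of no earlier proof of the CLSW theorem besides the original.

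The tools that we use are known. The spectral symmetry in Lemma~\ref{lem:reflect} belongs to the classical theory of two subspaces~\cite{Halmos}. That lower tails of PSD sums need only second moments was emphasized by Oliveira~\cite{Oliveira}. Lemma~\ref{lem:tail} is a standard bound of this kind (see~\cite[Fact~A.1]{Tropp}), and we include its proof by the method of Ahlswede and Winter~\cite{AW}. Our contribution is to reduce the soundness of the two-basis test to such a lower tail.

\section{Robustness with one joint measurement}
\subsection{The test as an operator}
Recall that $N=2^{n-m}$ and $d=2^m$. Let $\pi_1,\dots,\pi_N$ be the rank-one projectors onto the standard basis of $\CC^N$, and $\pi_{N+1},\dots,\pi_{2N}$ those onto the Hadamard basis. Each family sums to $I$, and $\tr(\pi_i\pi_k)=1/N$ when $i$ and $k$ lie in different families.

Let $u_i$ be the normalization of the branch $(\pi_i\otimes I)\ket\psi$, or $0$ if that branch vanishes. For a nonzero branch with $\pi_i=\proj b$, we have $u_i=\ket b\ket{\psi_b}$. Hence the test accepts $\rho$ with probability $\tr(A\rho)$, where
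\[
A=\frac12\sum_{i=1}^{2N}u_iu_i^\dagger .
\]
This is an average of two orthogonal projectors, so $0\preceq A\preceq I$. Also $u_iu_i^\dagger\ket\psi=(\pi_i\otimes I)\ket\psi$, so $A\ket\psi=\ket\psi$.

\subsection{Proof of robustness}
Write $\lambda_2$ for the second largest eigenvalue, counted with multiplicity. Everything follows from one estimate.

\begin{theorem}
\label{thm:gap}
Let $1\le m<n$ and $0<\eta<1$. For a Haar-random target, $\lambda_2(A)\le\frac12+\eta$ except with probability at most $4Ne^{-\eta^2d/16}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:gap}]
Since $A\succeq0$ and $A\ket\psi=\ket\psi$, we have $A\succeq\proj\psi$, which is completeness. Soundness is vacuous unless $\eta=5\sqrt{n/d}<\frac12$. In that case $d\ge4$, and the exceptional probability in Theorem~\ref{thm:gap} is at most $2^ne^{-25n/16}\le2^{-n}$. For every other target, $\ket\psi$ is a top eigenvector of $A$ and the remaining eigenvalues are at most $\frac12+\eta$. Therefore
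\[
I-A\succeq(\tfrac12-\eta)\,(I-\proj\psi),
\]
and taking the trace against $\rho$ gives soundness. The resource bounds were checked in Section~\ref{sec:access}.
\end{proof}

We prove Theorem~\ref{thm:gap} with three short lemmas. The first is deterministic and trades the upper bound for a lower bound.

\begin{lem}[Reflection]
\label{lem:reflect}
Let $v_1,\dots,v_N$ and $v_{N+1},\dots,v_{2N}$ be two families, each consisting of $N\ge2$ nonzero pairwise orthogonal vectors. Put $u_i=v_i/\|v_i\|$ and $S_{ik}=v_i^\dagger v_k$. Suppose that, for some $\alpha,\beta>0$ and some subspace $L\subset\CC^{2N}$ of codimension one,
\[
c^\dagger Sc\ge\alpha\|c\|^2\ \text{ for all }c\in L,
\qquad\text{and}\qquad
S_{ii}\le\beta\ \text{ for all }i.
\]
Then $\lambda_2\big(\sum_iu_iu_i^\dagger\big)\le2-\alpha/\beta$.
\end{lem}

\begin{proof}
Let $U$ have columns $u_i$. The PSD matrices $UU^\dagger=\sum_iu_iu_i^\dagger$ and $\Gamma=U^\dagger U$ have the same nonzero eigenvalues, so it suffices to bound $\lambda_2(\Gamma)$. We have $S=D\Gamma D$ for the invertible matrix $D=\diag(\|v_i\|)$. Thus every $y=Dc$ with $c\in L$ satisfies
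\[
y^\dagger\Gamma y=c^\dagger Sc\ge\alpha\|c\|^2\ge(\alpha/\beta)\|y\|^2 .
\]
These $y$ form a subspace of codimension one, so the min--max principle gives $\lambda_2(2I-\Gamma)\le2-\alpha/\beta$. Finally, both diagonal $N\times N$ blocks of $\Gamma$ equal $I$. Conjugating by $\diag(I,-I)$ therefore turns $\Gamma$ into $2I-\Gamma$, and the two matrices have the same spectrum.
\end{proof}

The second lemma computes the two moments of a single slice.

\begin{lem}[Two moments]
\label{lem:moments}
Let $x\in\CC^N$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries. Let $W$ be the Gram matrix of $\pi_1x,\dots,\pi_{2N}x$, so that $W_{ik}=x^\dagger\pi_i\pi_kx$, and let $M_{ik}=\tr(\pi_i\pi_k)$. Then
\[
\E W=M\qquad\text{and}\qquad\E W^2=M^2+2M .
\]
\end{lem}

\begin{proof}
The entries of $x$ satisfy $\E[\bar x_px_q]=\delta_{pq}$ and $\E[\bar x_px_q\bar x_sx_t]=\delta_{pq}\delta_{st}+\delta_{pt}\delta_{qs}$ (Wick's formula). So for any matrices $B$ and $C$,
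\[
\E[x^\dagger Bx]=\tr B,\qquad
\E[(x^\dagger Bx)(x^\dagger Cx)]=\tr B\,\tr C+\tr(BC).
\]
The first identity gives $\E W=M$. The second, together with $\sum_l\pi_l^2=2I$, gives
\[
\E(W^2)_{ik}=\sum_l\E\big[(x^\dagger\pi_i\pi_lx)(x^\dagger\pi_l\pi_kx)\big]
=\sum_l\big(M_{il}M_{lk}+\tr(\pi_i\pi_l^2\pi_k)\big)=(M^2)_{ik}+2M_{ik}.\qedhere
\]
\end{proof}

The third lemma says that two moments control the lower tail. It uses the Golden--Thompson inequality~\cite{Golden,Thompson}: $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for all Hermitian matrices $X,Y$ of the same size.

\begin{lem}[Lower tail]
\label{lem:tail}
Let $W_1,\dots,W_d$ be independent random PSD operators on a space of dimension $K$, with $\E W_j\succeq I$ and $\E W_j^2\preceq\sigma^2I$. Then for every $\eta>0$,
\[
\Pr\big[\lambda_{\min}(W_1+\dots+W_d)\le(1-\eta)d\big]\le Ke^{-\eta^2d/(2\sigma^2)} .
\]
\end{lem}

\begin{proof}
Put $\theta=\eta/\sigma^2$, $q=e^{-\theta+\sigma^2\theta^2/2}$, and $T_j=W_1+\dots+W_j$, with $T_0=0$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and $W_j\succeq0$,
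\[
\E e^{-\theta W_j}\preceq(1-\theta+\sigma^2\theta^2/2)\,I\preceq qI .
\]
By Golden--Thompson and independence,
\[
\E\tr e^{-\theta T_j}\le\tr\big(\E e^{-\theta T_{j-1}}\cdot\E e^{-\theta W_j}\big)\le q\,\E\tr e^{-\theta T_{j-1}} .
\]
Hence $\E\tr e^{-\theta T_d}\le Kq^d$. On the event in the statement, $\tr e^{-\theta T_d}\ge e^{-\theta(1-\eta)d}$. By Markov's inequality, its probability is at most $Kq^de^{\theta(1-\eta)d}=Ke^{-\eta^2d/(2\sigma^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $x_1,\dots,x_d\in\CC^N$ be independent with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and put $g=\sum_{j=1}^dx_j\otimes\ket j$. Then $\ket\psi=g/\|g\|$ is Haar random. The vectors
\[
v_i=(\pi_i\otimes I)g=\sum_{j=1}^d\pi_ix_j\otimes\ket j
\]
are almost surely nonzero, are orthogonal within each family, and normalize to the $u_i$. Their Gram matrix is $S=W_1+\dots+W_d$, where $W_j$ is the matrix of Lemma~\ref{lem:moments} for $x=x_j$. We check the two hypotheses of Lemma~\ref{lem:reflect}.

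\emph{The lower bound.} Let $\mathbf 1\in\CC^N$ be the all-ones vector. Define the orthonormal vectors $w_\pm=(\mathbf 1,\pm\mathbf 1)/\sqrt{2N}$, and let $L=w_-^\perp$. Because the bases are mutually unbiased,
\[
M=\begin{pmatrix}I&\mathbf 1\mathbf 1^\dagger/N\\ \mathbf 1\mathbf 1^\dagger/N&I\end{pmatrix}
=I+w_+w_+^\dagger-w_-w_-^\dagger .
\]
So $M$ preserves $L$, and its eigenvalues there are $1$ and $2$. Since the two families of projectors have the same sum, $W_jw_-=0$. Thus each $W_j$, being Hermitian, preserves $L$ as well. On $L$, Lemma~\ref{lem:moments} gives $\E W_j\succeq I$ and $\E W_j^2\preceq8I$. By Lemma~\ref{lem:tail}, except with probability at most $2Ne^{-\eta^2d/16}$,
\[
c^\dagger Sc\ge(1-\eta)d\,\|c\|^2\qquad\text{for all }c\in L .
\]

\emph{The diagonal.} Each $S_{ii}=\sum_j\|\pi_ix_j\|^2$ is a sum of $d$ independent exponential variables of mean $1$, so $\E e^{tS_{ii}}=(1-t)^{-d}$ for $t<1$. Markov's inequality with $t=\eta/(1+\eta)$ gives
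\[
\Pr[S_{ii}>(1+\eta)d]\le\big((1+\eta)e^{-\eta}\big)^d\le e^{-\eta^2d/4},
\]
using $\ln(1+\eta)\le\eta-\eta^2/4$ on $[0,1]$. There are $2N$ diagonal entries.

By a union bound, except with probability at most $4Ne^{-\eta^2d/16}$, Lemma~\ref{lem:reflect} applies with $\alpha=(1-\eta)d$ and $\beta=(1+\eta)d$. It yields
\[
\lambda_2(A)\le\frac12\Big(2-\frac{1-\eta}{1+\eta}\Big)=\frac12+\frac{\eta}{1+\eta}\le\frac12+\eta .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Two consequences}
Fix $m$ and $\eta$ as in Theorem~\ref{thm:main}, and a target $\ket\psi$ for which its conclusion holds. Let $\rho_b$ be the state of the last $m$ qubits of $\rho$ after outcome $\ket b$. Write $\E_{b\sim\mathsf{std}}$ and $\E_{b\sim\mathsf{had}}$ for the averages over the outcome of measuring $\rho$ in each basis, and set $\ket{\psi_b}=0$ when the corresponding branch of the target vanishes.

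\begin{cor}[Uncertainty principle for conditional fidelities]
\label{cor:uncertainty}
For such a target and every $\rho$,
\[
\E_{b\sim\mathsf{std}}\bra{\psi_b}\rho_b\ket{\psi_b}
+\E_{b\sim\mathsf{had}}\bra{\psi_b}\rho_b\ket{\psi_b}
\le1+\fid+2\eta\,(1-\fid).
\]
\end{cor}
\begin{proof}
The left side is twice the acceptance probability. By soundness, it is at most $2-(1-2\eta)(1-\fid)$, which equals the right side.
\end{proof}

Repetition needs some slack between the two rejection probabilities being compared. We record it as a parameter $\kappa$.

\begin{cor}[Copy complexity independent of $n$]
\label{cor:copies}
Suppose $\eta\le\frac14$, and let $\epsilon,\delta,\kappa\in(0,1)$. For such a target, $T=\lceil32\kappa^{-2}\epsilon^{-1}\ln(1/\delta)\rceil$ runs of the test on independent copies of $\rho$ distinguish $\fid\ge1-(1-\kappa)(\frac12-\eta)\epsilon$ from $\fid\le1-\epsilon$, with error probability at most $\delta$.
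\end{cor}
\begin{proof}
Let $\mu=(\frac12-\eta)\epsilon T\ge\epsilon T/4$. The number of rejections is binomial, with mean at most $(1-\kappa)\mu$ in the first case and at least $\mu$ in the second. Accept if it is below $(1-\kappa/2)\mu$. In either case, the Chernoff--Bernstein bounds give error probability at most $e^{-\kappa^2\mu/8}\le\delta$.
\end{proof}

\section{Robustness with single-qubit measurements only}
\label{sec:single}
Following CLSW, we remove the joint measurement with the next result. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Gupta, He, and O'Donnell~\cite{GHO}]
\label{thm:gho}
For every pure $m$-qubit state $\ket\varphi$ there is a one-copy test, using adaptive single-qubit measurements, whose probability of rejecting any state $\tau$ lies between $(1-\bra\varphi\tau\ket\varphi)/m$ and $1-\bra\varphi\tau\ket\varphi$. Given the list of amplitudes of $\ket\varphi$, it runs in time $\mathrm{poly}(2^m)$.
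\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For large $n$, take $m=\lceil\log n+\log\log n\rceil$. Then $\eta\le5/\sqrt{\log n}$ and $2^m=O(n\log n)$. Replace Step~3 of the two-basis test by the test of Theorem~\ref{thm:gho} with $\ket\varphi=\ket{\psi_b}$. The resulting test is efficient and measures one qubit at a time.

Let $p$ and $p'$ be the rejection probabilities before and after the replacement. Applying Theorem~\ref{thm:gho} to each $\rho_b$ and averaging gives $p/m\le p'\le p$. By Theorem~\ref{thm:main}, for all but a $2^{-n}$ fraction of targets and all $\rho$,
\[
1-\fid\;\ge\;p'\;\ge\;\frac{\frac12-\eta}{m}\,(1-\fid)\;=\;\frac{1-\fid}{(2+o(1))\log n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{CLSW26}

\bibitem[AW02]{AW}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

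\bibitem[CB26]{CB}
Y.~Cao and G.~Bai.
Sharp transitions of copy complexity in local certification of typical pure states.
arXiv:2611.34742, 2026.

\bibitem[CLS26]{CLS}
A.~Coladangelo, J.~Li, and J.~Slote.
Robust quantum state certification and uncertainty principles for total influence.
arXiv:2607.27184, 2026.

\bibitem[CLSW26]{CLSW}
A.~Coladangelo, J.~Li, J.~Slote, and E.~Wu.
The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements.
In \emph{STOC 2026}, pages 1771--1776. Theorem numbers refer to arXiv:2602.11616.

\bibitem[dlPM95]{dlPMS}
V.~H. de la Pe\~na and S.~J. Montgomery-Smith.
Decoupling inequalities for the tail probabilities of multivariate $U$-statistics.
\emph{Ann. Probab.}, 23:806--816, 1995.

\bibitem[DLH$^+$26]{Du}
Z.~Du, J.~Liu, E.~X. Huber, Z.-W. Liu, and X.~Ma.
Certifying localizable quantum properties with constant sample complexity.
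\emph{Phys. Rev. X}, 16:041027, 2026. arXiv:2509.17580.

\bibitem[GHO26]{GHO}
M.~Gupta, W.~He, and R.~O'Donnell.
Few single-qubit measurements suffice to certify any quantum state.
In \emph{STOC 2026}, pages 54--60.

\bibitem[Gol65]{Golden}
S.~Golden.
Lower bounds for the Helmholtz function.
\emph{Phys. Rev.}, 137:B1127--B1128, 1965.

\bibitem[Hal69]{Halmos}
P.~R. Halmos.
Two subspaces.
\emph{Trans. Amer. Math. Soc.}, 144:381--389, 1969.

\bibitem[HPS25]{HPS}
H.-Y. Huang, J.~Preskill, and M.~Soleimanifar.
Certifying almost all quantum states with few single-qubit measurements.
\emph{Nature Physics}, 21:1834--1841, 2025.

\bibitem[LHZ19]{LHZ}
Z.~Li, Y.-G. Han, and H.~Zhu.
Efficient verification of bipartite pure states.
arXiv:1901.09783, 2019.

\bibitem[LZ25]{LZ}
Y.~Li and H.~Zhu.
Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases.
arXiv:2506.19809, 2025.

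\bibitem[Oli13]{Oliveira}
R.~I. Oliveira.
The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
arXiv:1312.2903, 2013.

\bibitem[PLM18]{PLM}
S.~Pallister, N.~Linden, and A.~Montanaro.
Optimal verification of entangled states with local measurements.
\emph{Phys. Rev. Lett.}, 120:170502, 2018.

\bibitem[Tho65]{Thompson}
C.~J. Thompson.
Inequality with applications in statistical mechanics.
\emph{J. Math. Phys.}, 6:1812--1813, 1965.

\bibitem[Tro25]{Tropp}
J.~A. Tropp.
Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix.
arXiv:2501.16578, 2025.

\end{thebibliography}
\end{document}
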